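\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\Ex}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Diri}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PBX}{P_{\mathrm{BX},\pi}}
\newcommand{\Pup}[1]{P^{\uparrow}_{#1}}
\newcommand{\Pdown}[1]{P^{\downarrow}_{#1}}
\newcommand{\RWup}[1]{P^{\wedge}_{#1}}
\newcommand{\RWdown}[1]{P^{\vee}_{#1}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\title[A semigroup proof for strongly log-concave distributions]{A semigroup proof of the modified log-Sobolev inequality for strongly log-concave distributions}
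\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Cryan, Guo and Mousa that the bases-exchange walk of an $r$-homogeneous strongly log-concave distribution has modified log-Sobolev constant at least $1/r$. One derivative along the walk replaces the local-to-global argument of earlier proofs. For matroids, the bound then follows directly from the axioms, with no theory of log-concave polynomials.
\end{abstract}

\maketitle

\section{Introduction}

Let $\pi$ be an \emph{$r$-homogeneous} distribution, that is, a probability distribution on the $r$-element subsets of $[n]$. Its generating polynomial is
\[
  g_\pi(\mathbf{x})=\sum_{B}\pi(B)\prod_{v\in B}x_v .
\]
For $I\subseteq[n]$, write $\partial_I=\prod_{v\in I}\partial_v$, where $\partial_v=\partial/\partial x_v$. We say that $\pi$ is \emph{strongly log-concave} if, whenever $\partial_I g_\pi\neq0$, the Hessian of $\log\partial_I g_\pi$ at the all-ones vector $\one$ is negative semi-definite. By a theorem of \citet{ALOV19} and \citet{BH20}, a uniformly random basis of a matroid has this property.

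A step of the \emph{bases-exchange walk} $\PBX$ discards a uniformly random element of the current set, and then completes the remainder to a set $B$ chosen with probability proportional to $\pi(B)$. The walk is reversible with respect to $\pi$. For any chain $P$ that is reversible with respect to a distribution $\mu$, put
\[
  \Diri_P(f,g):=\Ex_\mu[(f-Pf)g],\qquad
  \Ent_\mu(f):=\Ex_\mu[f\log f]-\Ex_\mu f\,\log\Ex_\mu f .
\]
The \emph{modified log-Sobolev constant} $\rho(P)$ \citep{BT06} is the largest $\rho$ such that $\Diri_P(f,\log f)\ge\rho\Ent_\mu(f)$ for all $f\ge0$. Our purpose is to give a simpler proof of the following result.

\begin{theorem}[\citealp{CGM21}]\label{thm:main}
If $\pi$ is $r$-homogeneous and strongly log-concave, then
\[
  \rho(\PBX)\ge\frac1r .
\]
\end{theorem}

We also recover the complete form of their theorem, which covers the down-up and up-down walks on sets of every size, with the same constants (Theorem~\ref{thm:complete}).

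The idea is as follows. List the elements of $B\sim\pi$ in random order, and let $\Ex_i$ average over the $i$th element given the others. Run the walk in continuous time, and differentiate the entropy that is lost by applying $\Ex_1$. This gives $r$ terms, one for each position that the walk may update. The first term is the Dirichlet form. Our key inequality, Lemma~\ref{lem:cross}, says that the others are non-negative:
\begin{equation}\label{eqn:key-intro}
  \Ex\Big[(f-\Ex_jf)\log\frac{f}{\Ex_1f}\Big]\ge0\qquad(j\ne1).
\end{equation}
It follows from $1-1/x\le\log x\le x-1$ and one covariance bound. Integrating in time gives the theorem.

The earlier proofs that we know are all local-to-global arguments. \citet{CGM21} prove an entropy inequality in rank two and lift it by an induction over contractions. \citet{GM20} and \citet{CLV21} turn the lifting into a recursion across set sizes. The most economical version is that of \citet[Theorem 2.1]{Erc26}, which also covers matrix-valued functions: the chain rule and the rank-two inequality, applied at each size, show that the entropies of the successive projections of $f$ form a convex sequence. \citet{AJKPV21} instead start from concavity on the whole positive orthant, apply convex duality in every contraction, and telescope across sizes. Each of these proofs follows $f$ through all the sizes from $r$ down to $1$, and needs log-concavity at each of them.

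Here that hierarchy is removed. The argument stays on the state space of the walk, and has no induction, chain rule, eigenvalue computation or duality. In their place it uses one derivative and the convergence of an irreducible chain. Apart from irreducibility, the proof of Theorem~\ref{thm:main} uses the hypothesis only for $|I|=r-2$. This matters most in the principal application. To reach matroids, the earlier proofs must first import the theorem that matroids are strongly log-concave, which is itself proved by an induction on the rank. We need only that parallelism is an equivalence relation.

Several ingredients are borrowed. Comparing two functionals along a semigroup goes back to \citet{BE85}; see \citet{BCLM11} for its use in Brascamp--Lieb inequalities. The closest precedent for our scheme is the work of \citet[Lemma 3.1]{CMT15}, who write both the entropy and the conditional entropies as integrals along the heat-bath semigroup in order to treat weakly dependent spin systems. For the spectral gap of down-up walks, \citet{CL26} give a Bochner argument that also needs only irreducibility and the sets of size $r-2$. Ours may be viewed as its counterpart for entropy. In proving \eqref{eqn:key-intro} we compare $f$ with the product of its two marginals, a device taken from the rank-two lemma of \citet{CGM21}. The last step, from entropy decay to $\rho$, is standard and is also used there. What we believe to be new is \eqref{eqn:key-intro}, together with the observation that it yields the sharp constant.

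Section~\ref{sec:prelim} translates the hypothesis into a covariance bound. Section~\ref{sec:main} states the complete theorem, and Section~\ref{sec:decay} proves it. Section~\ref{sec:matroid} treats matroids directly.

\section{Preliminaries}\label{sec:prelim}

\subsection{Markov chains}

Let $P$ be an irreducible chain on a finite set, reversible with respect to $\mu$, and let $f>0$ have mean $1$. The functions $f_t:=e^{-t}\sum_{m\ge0}\frac{t^m}{m!}P^mf$ are positive, have mean $1$, and satisfy
\begin{equation}\label{eqn:flow}
  \dot f_t=Pf_t-f_t,\qquad \lim_{t\to\infty}f_t=1 .
\end{equation}
Since $\Ex_\mu\dot f_t=0$, we have
\begin{equation}\label{eqn:dissipation}
  \ddt\Ent_\mu(f_t)=\Ex_\mu[\dot f_t\log f_t]=-\Diri_P(f_t,\log f_t).
\end{equation}
If $f\ge0$ has zeros, we take $0\log0=0$ and interpret $\Diri_P(f,\log f)$, which may be infinite, as the limit of its values at $f+\varepsilon$ as $\varepsilon\downarrow0$. By continuity and scaling, it suffices to prove the entropy inequalities below for positive functions of mean $1$.

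\subsection{Strongly log-concave distributions}

Until Section~\ref{sec:matroid}, $\pi$ is $r$-homogeneous and strongly log-concave. Draw $B\sim\pi$, and let $X_1,\dots,X_r$ be its elements in uniformly random order. This sequence is exchangeable, and
\begin{equation}\label{eqn:law}
  \Pr(X_1=v_1,\dots,X_m=v_m)=\frac{(r-m)!}{r!}\,\partial_{v_1}\cdots\partial_{v_m}g_\pi(\one).
\end{equation}
We use log-concavity only in the following form.

\begin{lemma}\label{lem:cov}
Let $2\le k\le r$, and condition on any possible value of $(X_3,\dots,X_k)$. Then for every $h:[n]\to\mathbb{R}$,
\[
  \Cov\big(h(X_1),h(X_2)\big)\le0 .
\]
\end{lemma}

\begin{proof}
Let $I=\{X_3,\dots,X_k\}$ and $p=\partial_Ig_\pi$. By \eqref{eqn:law}, the conditional laws of $X_1$ and of $(X_1,X_2)$ are positive multiples of $\nabla p(\one)$ and $\nabla^2p(\one)$. Subtract a constant from $h$ so that $h(X_1)$, and hence $h(X_2)$, has conditional mean $0$. Then $h^{\mathsf T}\nabla p(\one)=0$, so the covariance is a positive multiple of
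\[
  \frac{h^{\mathsf T}\nabla^2p(\one)\,h}{p(\one)}=h^{\mathsf T}\,(\nabla^2\log p)(\one)\,h\le0 .\qedhere
\]
\end{proof}

\subsection{Matroids}

Let $\pi_k$ be the law of $\{X_1,\dots,X_k\}$, and let $\M(k)$ be its support. Thus $\pi_r=\pi$, and $\pi_k(S)$ is proportional to $\Pr(S\subseteq B)$. Call two members of $\M(k)$ \emph{adjacent} if they share $k-1$ elements.

It is known that the sets in $\bigcup_k\M(k)$ are the independent sets of a matroid \citep{BH20}. The only consequence we need is the next lemma. It is immediate from the augmentation axiom, but we include a direct proof to keep the paper self-contained.

\begin{lemma}\label{lem:connected}
For $1\le k\le r$, the adjacency graph on $\M(k)$ is connected.
\end{lemma}

\begin{proof}
Otherwise, choose $S$ and $S'$ in different components with $I=S\cap S'$ as large as possible. Then $|I|\le k-2$. For $v\notin I$, maximality puts all members of $\M(k)$ containing $I\cup\{v\}$ in one component. Let $h(v)=1$ if this is the component of $S$, and let $h=0$ elsewhere. Condition on $(X_3,\dots,X_{|I|+2})$ being a fixed listing of $I$. Both $h(X_1)$ and $h(X_2)$ then equal the indicator that $\{X_1,\dots,X_k\}$ lies in the component of $S$. This indicator is not constant, so their covariance is positive, contrary to Lemma~\ref{lem:cov}.
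\end{proof}

\section{Main results}\label{sec:main}

For $1\le k\le r$, let $\Pdown{k}$ be the step from $\M(k)$ to $\M(k-1)$ that deletes a uniformly random element. Let $\Pup{k-1}$ be the step from $I\in\M(k-1)$ to a superset $S\in\M(k)$ chosen with probability proportional to $\pi_k(S)$. As operators on functions,
\[
  (\Pdown{k}g)(S)=\frac1k\sum_{v\in S}g(S\setminus\{v\}),\qquad
  (\Pup{k-1}f)(I)=\frac{\sum_{S\supset I}\pi_k(S)f(S)}{\sum_{S\supset I}\pi_k(S)} .
\]
These are the two conditional expectations between $\{X_1,\dots,X_{k-1}\}$ and $\{X_1,\dots,X_k\}$, so they preserve means and are adjoint to each other. The \emph{down-up} and \emph{up-down} walks are
\[
  \RWdown{k}:=\Pdown{k}\Pup{k-1},\qquad \RWup{k-1}:=\Pup{k-1}\Pdown{k}.
\]
They are reversible with respect to $\pi_k$ and $\pi_{k-1}$ respectively, and $\RWdown{k}$ is irreducible by Lemma~\ref{lem:connected}. As $\PBX=\RWdown{r}$, the following statement contains Theorem~\ref{thm:main}.

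\begin{theorem}[{\citealp[Theorem 7]{CGM21}}]\label{thm:complete}
If $\pi$ is $r$-homogeneous and strongly log-concave, then
\begin{itemize}
  \item $\rho(\RWdown{k})\ge\frac1k$ for $1\le k\le r$;
  \item $\rho(\RWup{k})\ge\frac1{k+1}$ for $1\le k\le r-1$.
\end{itemize}
\end{theorem}

The proof also gives their mixing time bound. Write $\pi_{\min}$ for the least positive value of $\pi$.

\begin{corollary}\label{cor:mixing}
From any initial state, $\PBX$ is within total variation distance $\varepsilon$ of $\pi$ after $t$ steps, provided that $t\ge r\big(\log\log\pi_{\min}^{-1}+\log\frac1{2\varepsilon^2}\big)$.
\end{corollary}

\section{Decay of relative entropy}\label{sec:decay}

The size $k$ is fixed throughout this section. Let $S=\{X_1,\dots,X_k\}$, and identify a function $f$ on $\M(k)$ with the random variable $f(S)$. For $i\le k$, let $\Ex_i$ denote conditional expectation given $(X_j)_{j\le k,\,j\ne i}$. Then
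\begin{equation}\label{eqn:coordinates}
  \Ex_if=(\Pup{k-1}f)(S\setminus\{X_i\}),\qquad
  \RWdown{k}f=\frac1k\sum_{j=1}^k\Ex_jf .
\end{equation}
We begin with the key inequality.

\begin{lemma}\label{lem:cross}
For every $f:\M(k)\to\mathbb{R}_{>0}$ and $2\le j\le k$,
\[
  \Ex\Big[(f-\Ex_jf)\log\frac{f}{\Ex_1f}\Big]\ge0 .
\]
\end{lemma}

\begin{proof}
By exchangeability we may take $j=2$. We prove the inequality conditionally on each value of $(X_3,\dots,X_k)$, and all expectations in this proof are conditional on that value. Scale $f$ so that $\Ex f=1$, and put
\[
  a:=\Ex_1f=\Ex[f\mid X_2],\qquad b:=\Ex_2f=\Ex[f\mid X_1].
\]
The tower property gives $\Ex a=\Ex b=\Ex[f/a]=1$ and $\Ex[(f-b)\log b]=0$. By \eqref{eqn:coordinates}, $a=h(X_2)$ and $b=h(X_1)$ for one and the same function $h$, so $\Ex[ab]\le1$ by Lemma~\ref{lem:cov}. Using $1-1/x\le\log x\le x-1$ at $x=f/(ab)$,
\begin{align*}
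  \Ex\Big[(f-b)\log\frac fa\Big]
  &=\Ex\Big[f\log\frac f{ab}-b\log\frac f{ab}\Big]\\
  &\ge\Ex\Big[(f-ab)-\Big(\frac fa-b\Big)\Big]
  =1-\Ex[ab]\ge0 .\qedhere
\end{align*}
\end{proof}

One derivative now gives the contraction of entropy, which is Lemma~11 of \citet{CGM21}.

\begin{lemma}\label{lem:contraction}
For every $f:\M(k)\to\mathbb{R}_{\ge0}$,
\[
  \Ent_{\pi_{k-1}}(\Pup{k-1}f)\le\Big(1-\frac1k\Big)\Ent_{\pi_k}(f).
\]
\end{lemma}

\begin{proof}
Let $f>0$ have mean $1$, and let $f_t$ be its evolution \eqref{eqn:flow} under $\RWdown{k}$. Consider
\[
  \Delta(t):=\Ent_{\pi_k}(f_t)-\Ent_{\pi_{k-1}}(\Pup{k-1}f_t)
  =\Ex\big[f_t\log f_t-(\Ex_1f_t)\log\Ex_1f_t\big].
\]
Since $\Ex\dot f_t=0$ and $\Ex[(\Ex_1\dot f_t)\log\Ex_1f_t]=\Ex[\dot f_t\log\Ex_1f_t]$, we get from \eqref{eqn:flow} and \eqref{eqn:coordinates} that
\[
  -\Delta'(t)=-\Ex\Big[\dot f_t\log\frac{f_t}{\Ex_1f_t}\Big]
  =\frac1k\sum_{j=1}^k\Ex\Big[(f_t-\Ex_jf_t)\log\frac{f_t}{\Ex_1f_t}\Big].
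\]
The terms with $j\ge2$ are non-negative by Lemma~\ref{lem:cross}. The term with $j=1$ equals $\Ex[(f_t-\Ex_1f_t)\log f_t]$, which is $\Diri_{\RWdown{k}}(f_t,\log f_t)$ by \eqref{eqn:coordinates} and exchangeability. Hence, by \eqref{eqn:dissipation},
\[
  -\Delta'(t)\ge-\frac1k\,\ddt\Ent_{\pi_k}(f_t).
\]
Both $\Delta(t)$ and $\Ent_{\pi_k}(f_t)$ tend to $0$, because $f_t\to1$. Integrating over $[0,\infty)$ gives $\Delta(0)\ge\frac1k\Ent_{\pi_k}(f)$, as required.
\end{proof}

The remaining steps are standard.

\begin{proof}[Proof of Theorem~\ref{thm:complete} and Corollary~\ref{cor:mixing}]
Let $(P,\mu)$ be either $(\RWdown{k},\pi_k)$ or $(\RWup{k-1},\pi_{k-1})$. By Jensen's inequality for $x\log x$, the operator $\Pdown{k}$ does not increase entropy. So Lemma~\ref{lem:contraction} gives
\begin{equation}\label{eqn:decay}
  \Ent_\mu(Pf)\le\Big(1-\frac1k\Big)\Ent_\mu(f)\qquad\text{for all }f\ge0 .
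\end{equation}
For $f>0$ of mean $1$ we have $\Ex_\mu[Pf\log(Pf/f)]\ge\Ex_\mu[Pf-f]=0$. Therefore
\[
  \Diri_P(f,\log f)=\Ent_\mu(f)-\Ex_\mu[Pf\log f]\ge\Ent_\mu(f)-\Ent_\mu(Pf)\ge\frac1k\Ent_\mu(f),
\]
which proves the theorem for both walks.

For the corollary, the density with respect to $\pi$ of the initial point mass has entropy at most $\log\pi_{\min}^{-1}$. By reversibility and \eqref{eqn:decay}, the density after $t$ steps has entropy at most $e^{-t/r}\log\pi_{\min}^{-1}\le2\varepsilon^2$. By Pinsker's inequality, this entropy is at least twice the square of the total variation distance.
\end{proof}

\begin{remark}
Section~\ref{sec:decay} used just two facts about $\pi$: the irreducibility of $\RWdown{k}$, and the conclusion of Lemma~\ref{lem:cov} for that single value of $k$.
\end{remark}

\section{Bases of a matroid}\label{sec:matroid}

Let $\pi$ be uniform on the bases of a matroid of rank $r\ge2$. We check the two facts in the remark for $k=r$, without assuming that $\pi$ is strongly log-concave.

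For irreducibility, take distinct bases $B$ and $B'$. Delete from $B$ an element outside $B'$, and augment the remainder from $B'$. This is a possible step of the walk, and it increases the intersection with $B'$.

The covariance bound is the familiar rank-two computation \citep{ALOV19,BH20}. Condition on $(X_3,\dots,X_r)$, let $I$ be the set of these elements, and let $V$ consist of those $v\notin I$ for which $I\cup\{v\}$ is independent. Call $u,v\in V$ \emph{parallel} if $I\cup\{u,v\}$ is not a basis. This relation is reflexive and symmetric. It is also transitive: if $I\cup\{u,w\}$ is a basis, then augmenting $I\cup\{v\}$ from it shows that $v$ is not parallel to both $u$ and $w$. So $(X_1,X_2)$ is uniform on the ordered pairs from distinct parallel classes. Let $N$ be the number of such pairs. Adding a constant to $h$ does not change the covariance, so assume that $\sum_{v\in V}h(v)=0$. Since $h(X_1)$ and $h(X_2)$ have equal means,
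\[
  \Cov\big(h(X_1),h(X_2)\big)\le\Ex[h(X_1)h(X_2)]
  =\frac1N\bigg[\Big(\sum_{v\in V}h(v)\Big)^2-\sum_{C}\Big(\sum_{v\in C}h(v)\Big)^2\bigg]\le0,
\]
where $C$ ranges over the parallel classes.

Thus Section~\ref{sec:decay} gives $\rho(\PBX)\ge1/r$ for every matroid from the axioms alone. As $\pi_{\min}^{-1}\le n^r$, it also gives the mixing time $O(r(\log r+\log\log n))$.

\end{document}
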